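\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\Var}{\operatorname{Var}}

\title{Shared errors that mimic the state determine the error floor in heterogeneous committees of AI agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlated errors can keep a committee of artificial intelligence (AI) agents
unreliable at every size. Li and Hai proved such an error floor for all
vote-only rules in a Gaussian-copula model with identical members and one
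common factor. We allow member-specific approval rates and full state-specific
correlation matrices, and we prove a necessary and sufficient condition for
the floor. The condition applies to every nondegenerate roster with a bounded
number of large eigenvalues. It also applies with arbitrarily many large
eigenvalues if the two states share a residual correlation matrix with spectrum
bounded below by some $\delta>1/2$. It fails at $\delta=1/2$. For finite
committees with a common correlation matrix, we determine the worst-case error
exponent for every $0<\delta<1$. Heterogeneity can remove the floor. At
correlation 0.6, members of accuracy 0.8 have limiting Bayes loss 0.277.
Lowering the accuracy of every second member to 0.7 makes the Bayes loss of $n$
members $n^{-2/3+o(1)}$.
\end{abstract}

\noindent\textbf{Keywords:} collective decision-making; correlated errors;
Gaussian copula; Bayes risk; singularity of measures

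\section*{Significance}
A designer who sees a panel of AI judges stop improving needs to know whether
the voting rule or the panel is responsible. Earlier floor theorems answer this
question for interchangeable judges. We answer it for two broad classes of
unequal judges. In these classes, error survives every rule exactly when shared
influences can make a bad case look good to the whole roster, up to a
discrepancy of finite total size. Otherwise the pattern of disagreement reveals
the true state, even when the majority is wrong.

\bigskip
\noindent
In Sah--Stiglitz screening, a committee turns fallible votes into a decision to
accept or reject \cite{sah}. Li and Hai added Gaussian dependence that may
differ between good and bad proposals \cite{lihai}. For identical members, they
showed that majority error tends to a positive Vasicek limit \cite{vasicek}.
The strongest form of their floor theorem, Proposition~S10, gives a positive
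limiting loss for the best rule based on the votes. Turkmen, Buyukates and
Bastopcu obtained the case of symmetric states \cite{turkmen}.

Both studies fit heterogeneous models to language-model votes, and both prove
the floor only for exchangeable members. Exchangeability reduces the votes to
their count. Without it, the optimal rule can use the identity of every
dissenter, and its loss depends on $2^n$ Gaussian orthant probabilities in each
state.

Here we characterize the floor without exchangeability. The characterization
contains the theorem of Li and Hai, including the value of the floor. We then
show that one of its hypotheses marks a sharp transition, and we find the
worst-case loss exponent on both sides of that transition.

\section*{Results}
\subsection*{The error floor of a heterogeneous roster}

\noindent
\textbf{Setup.} The state $\theta$ is good ($G$) or bad ($B$). Agent
$i=1,2,\dots$ votes $V_i=\mathbf 1\{Z_i\le c_{\theta,i}\}$, where $Z$ is a
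centered Gaussian sequence with correlation matrix $\Sigma_\theta$. A rule has
loss $\Pr(\text{reject}\mid G)+\kappa\Pr(\text{accept}\mid B)$, with
$0<\kappa<\infty$. Let $R_n^*$ be the least loss of any rule that uses the
first $n$ votes. The \emph{floor} is $R_\infty^*=\lim_nR_n^*$. A roster is
\emph{nondegenerate} if its cutoffs are bounded and
$\Sigma_\theta\succeq\delta I$ for some $\delta>0$.

Multiplying $c_{\theta,i}-Z_i$ by a positive number leaves the vote unchanged.
We use this freedom to write $V_i=\mathbf 1\{Y_i\ge0\}$ with
\begin{equation}
\label{eq:model}
Y=a_\theta+L_\theta W+U,\qquad W\sim\cN(0,I_r),\quad U\sim\cN(0,Q_\theta).
\end{equation}
Here $W$ and $U$ are independent, $0\le r<\infty$, the sequence $a_\theta$ and
the $r$ columns of $L_\theta$ are bounded, and the \emph{residual correlation
matrix} $Q_\theta$ has unit diagonal and satisfies $Q_\theta\succeq\delta I$.
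We treat two classes.
\begin{enumerate}
\item[(I)] $Q_G,Q_B\preceq MI$ for some $M<\infty$, and $\delta>0$ is arbitrary.
\item[(II)] $Q_G=Q_B$ and $\delta>1/2$, with no upper bound on the spectrum.
\end{enumerate}
Class (I) contains every nondegenerate roster with a bounded number of large
eigenvalues (Appendix, Lemma~\ref{lem:form}). It requires no sparsity or
stationarity. Class (II) permits infinitely many further factors, such as those
of nested model families of unbounded size.

\medskip
\noindent
\textbf{Result 1. A floor exists exactly when the factors can mimic the state.}
Let $\cA_\theta=\{a_\theta+L_\theta w:w\in\R^r\}$ be the set of score profiles
that the factors can produce in state $\theta$. Let $H$ be the space of
sequences with finite Mahalanobis norm for $Q_G$. In class (I), $H=\ell^2$. In
both classes,
\begin{equation}
\label{eq:criterion}
R_\infty^*>0\quad\Longleftrightarrow\quad
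\cA_G+H=\cA_B+H\ \ \text{and}\ \ \sum_{i,j}(Q_{G,ij}-Q_{B,ij})^2<\infty
\end{equation}
(Appendix, Theorem~\ref{thm:main}). For identical members with positive
correlation in each state, $Q_G=Q_B=I$ and both profile sets are the line of
constant sequences. The theorem then returns the floor of Li and Hai and its
value.

\medskip
\noindent
\textbf{Result 2. Unequal members can remove the floor.}
Suppose every pair has correlation $\rho_\theta\in(0,1)$ and the cutoffs are
bounded. The floor is positive if and only if, for some constant $\beta$,
\begin{equation}
\label{eq:onefactor}
\sum_i\left(\frac{c_{G,i}}{\sqrt{1-\rho_G}}
-\frac{c_{B,i}}{\sqrt{1-\rho_B}}-\beta\right)^2<\infty .
\end{equation}
Take $\rho_G=\rho_B=0.6$ and $\kappa=1$. If all members have accuracy 0.8 in
both states, the floor is $2\Phi(-\Phi^{-1}(0.8)/\sqrt{0.6})\approx0.277$. If
accuracies alternate between 0.8 and 0.7, then $R_n^*=n^{-2/3+o(1)}$ (Appendix,
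Corollary~\ref{cor:one}). The common factor moves the two groups equally and
the state moves them unequally, so comparing the groups identifies the state.

\subsection*{Private noise and the worst-case loss}

\noindent
Now let $\Sigma_G=\Sigma_B=\Sigma\succeq\delta I$, with no other restriction on
$\Sigma$. Thus a share $\delta$ of each member's latent variance is private
noise. Fix a bound on the cutoffs and define the \emph{separation} $D$ by
$D^2=(c_G-c_B)^\top\Sigma^{-1}(c_G-c_B)$. An observer of the scores
$c_\theta-Z$ would have loss at most $\sqrt\kappa\,e^{-D^2/8}$. The next two
results give the corresponding guarantee for an observer of the votes.

\medskip
\noindent
\textbf{Result 3. One half is the critical share of private noise.}
Over committees of all sizes, as $d\to\infty$,
\begin{equation}
\label{eq:transition}
\sup_{D\ge d}R_n^*=
\begin{cases}
d^{-2\delta/(1-\delta)+o(1)},&1/2<\delta<1,\\
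\min(1,\kappa),&0<\delta\le1/2
\end{cases}
\end{equation}
(Appendix, Theorem~\ref{thm:sharp}). The second value is the loss from ignoring
the votes. At $\delta=1/2$ there is also an infinite roster whose scores
identify the state and whose votes are almost useless. The hypothesis
$\delta>1/2$ in class (II) is therefore sharp.

\medskip
\noindent
\textbf{Result 4. The worst-case error exponent is explicit.}
For $0<\delta<1$ and $0<\gamma<1$, over committees of size $n$,
\begin{equation}
\label{eq:exponent}
\sup_{D^2\ge n^\gamma}R_n^*=n^{-e(\delta,\gamma)+o(1)},\qquad
e(\delta,\gamma)=\frac{\min\{2\delta\gamma,\ (\gamma+2\delta-1)_+\}}{2(1-\delta)}
\end{equation}
(Appendix, Theorem~\ref{thm:sharp}). For $\delta<1/2$, the squared separation
needed to guarantee reliability is thus $n^{1-2\delta+o(1)}$.

\section*{Discussion}

\noindent
The majority floor and the Bayes floor respond differently to heterogeneity.
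Majority keeps a floor in the two-group example, because the common factor has
a fixed positive chance of pushing every approval probability below one third.
The Bayes floor disappears. In such a roster, the limiting error is a property
of the rule.

The results concern the optimal rule under a known Gaussian copula. They do not
address estimation error, misspecification, or the cost of computing the rule.
Two cases remain without a criterion: rosters whose residual matrices differ
between states and are not both bounded, and rosters with a common unbounded
residual matrix and $\delta\le1/2$. In the second case,
Eq.~\eqref{eq:criterion} is false in general.

\section*{Materials and Methods}
All results are analytic. Appendix \S\ref{sm:model} fixes notation and states
the published tools. Section~\ref{sm:concave} proves a strict log-concavity
inequality for vote probabilities that does not involve the largest eigenvalue.
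Section~\ref{sm:bounded} treats bounded residual matrices.
Section~\ref{sm:floor} proves the criterion by coupling the two states on a
common vote sequence. Section~\ref{sm:sharp} constructs the extremal
committees, and \S\ref{sm:related} reviews earlier work.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}

\section*{Appendix: Supporting Information}

\section{Model and definitions}
\label{sm:model}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and
$\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and
$\varphi,\Phi$ for the standard normal density and distribution function.
Inequalities between infinite matrices refer to all leading blocks. Throughout,
$0<\delta<1$ and
\[
s=(1-\delta)/\delta .
\]
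For a finite vector put $\|h\|_Q=(h^\top Q^{-1}h)^{1/2}
=\max\{y\cdot h:y^\top Qy\le1\}$. For a sequence, the norms of its truncations
are nondecreasing, and $\|h\|_Q$ denotes their limit. Then
$H=\{h:\|h\|_{Q_G}<\infty\}$.

Let $P_{m,Q}$ be the law of $(\mathbf 1\{Y_i\ge0\})_i$ for $Y\sim\cN(m,Q)$, and
let $P_\theta$ be the law of the votes in state $\theta$. Choosing the cheaper
decision at each vote vector gives
\[
R_n^*=\sum_{v\in\{0,1\}^n}\min\{P_G(v),\kappa P_B(v)\}.
\]
By martingale convergence of the densities with respect to $P_G+P_B$, the floor
is the total mass of $P_G\wedge\kappa P_B$, the largest measure below both
$P_G$ and $\kappa P_B$. It vanishes exactly when $P_G$ and $P_B$ are singular.

\subsection{Published tools}
\begin{enumerate}
\item[(T1)] \emph{Pr\'ekopa--Leindler} \cite{prekopa}. Let $0<\lambda<1$. If
nonnegative measurable functions on $\R^n$ satisfy
$f((1-\lambda)x+\lambda x')\ge f_0(x)^{1-\lambda}f_1(x')^\lambda$ for all
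$x,x'$, then $\int f\ge(\int f_0)^{1-\lambda}(\int f_1)^\lambda$.
\item[(T2)] \emph{Gaussian concentration and Poincar\'e} \cite{blm}. If $g$ is
a standard Gaussian vector and $f$ is smooth and $L$-Lipschitz, then
$\E e^{f(g)-\E f(g)}\le e^{L^2/2}$ and $\Var f(g)\le\E|\nabla f(g)|^2$.
\item[(T3)] \emph{Plackett} \cite{plackett}. For a correlation matrix $Q$ and
$i\ne j$, the covariance of $V_i,V_j$ under $P_{m,Q}$ is
$\int_0^{Q_{ij}}\varphi_2(m_i,m_j;\rho)\,d\rho$, where $\varphi_2$ is the
standard bivariate normal density with correlation $\rho$.
\item[(T4)] \emph{Cameron--Martin and Feldman--H\'ajek} \cite{bogachev}. The
laws $\cN(m,Q)$ and $\cN(m',Q)$ on sequences are equivalent if
$\|m-m'\|_Q<\infty$. If $\delta I\preceq Q,Q'\preceq MI$ and
$\|Q-Q'\|_F<\infty$, then $\cN(m,Q)$ and $\cN(m,Q')$ are equivalent.
\end{enumerate}

\subsection{Factor form}
Every nondegenerate roster has the form \eqref{eq:model} with $r=0$,
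$a_\theta=c_\theta$ and $Q_\theta=\Sigma_\theta$. The next lemma is a version
of the decomposition of Chamberlain and Rothschild \cite{cr}.

\begin{lemma}[Spectral description of class (I)]
\label{lem:form}
Suppose a roster is nondegenerate and each leading block of $\Sigma_G$ and
$\Sigma_B$ has at most $r$ eigenvalues above some fixed $M\ge1$. Then its votes
have a representation in class (I).
\end{lemma}

\begin{proof}
Fix a state. Capping the eigenvalues at $M$ writes the $n$th block as
$L_nL_n^\top+T_n$, where $L_n$ has $r$ columns and
$\delta I\preceq T_n\preceq MI$. All entries of $L_n$ and $T_n$ lie in
$[-1,1]$. An entrywise limit along a subsequence gives
$\Sigma_\theta=LL^\top+T$ with $\delta I\preceq T\preceq MI$ and
$\delta\le T_{ii}\le1$. Dividing $c_{\theta,i}-Z_i$ by $\sqrt{T_{ii}}$ gives
\eqref{eq:model} in law, with $\delta I\preceq Q_\theta\preceq(M/\delta)I$.
\end{proof}

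\section{Strict log-concavity of vote probabilities}
\label{sm:concave}

Fix an $n\times n$ correlation matrix $Q\succeq\delta I$ and write
$K=Q/\delta=AA^\top+I$. Each row of the square matrix $A$ has length $\sqrt s$.
In this section $P_m$ means $P_{m,K}$. This is only a change of scale, since
$P_{m,Q}=P_{m/\sqrt\delta,K}$ and $\|h\|_Q=\|h/\sqrt\delta\|_K$.

To sample from $P_m$, draw $g\sim\cN(0,I_n)$, set $X=m+Ag$, and let the agents
approve independently with probabilities $\Phi(X_i)$. With $\psi=-\log\Phi$ and
$\sigma_i=2v_i-1$,
\begin{equation}
\label{eq:F}
P_m(v)=(2\pi)^{-n/2}\int e^{-F_m(g)}\,dg,\qquad
F_m(g)=\tfrac12|g|^2+\sum_i\psi\bigl(\sigma_i(m+Ag)_i\bigr).
\end{equation}
Because $\psi$ is convex, (T1) shows that $P_m(v)$ is log-concave in $m$. We
quantify this using the weight $\omega(x)=\exp\{-(|x|+1)^2/2\}$.

\begin{lemma}[Curvature from one vote]
\label{lem:curv}
There is an absolute constant $c_0>0$ such that, for $x\in\R$, $T\ge2$,
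$\lambda=1/(2T)$ and $|u|\le T$,
\[
(1-\lambda)\psi(x)+\lambda\psi(x+u)-\psi(x+\lambda u)\ge c_0\,\omega(x)\,u^2/T^2 .
\]
\end{lemma}

\begin{proof}
The function $\psi''=(\varphi/\Phi)(x+\varphi/\Phi)$ is continuous and
positive, tends to $1$ at $-\infty$, and exceeds $x\varphi(x)$ for $x\ge0$.
Hence $\psi''(x)\ge8c_0e^{-x^2/2}$ on $\R$ for some $c_0>0$. The left side of
the claim equals
\[
u^2\int_0^1\min\{z(1-\lambda),\lambda(1-z)\}\,\psi''(x+zu)\,dz .
\]
For $z\in[\lambda,2\lambda]$ the minimum is at least $\lambda/2$ and
$|zu|\le1$. This interval contributes at least $4c_0\lambda^2\omega(x)u^2$.
\end{proof}

The next lemma is the main estimate. If a distant profile explains a typical
vote vector as well as the true profile does, then an intermediate profile
explains it far better.

\begin{lemma}[Strict log-concavity]
\label{lem:key}
Fix $b>0$, $p\ge2$ with $p>1/\delta$, and $1/(p-1)\le\alpha<1/s$. There are
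$c_1,C>0$, depending only on $\delta,b,p,\alpha$, with the following property.
Let $\|m\|_\infty\le b$, $y^\top Ky\le1$ and $1\le t\le d/2$. Then there are
$\lambda\in(0,1)$ and $\mathcal V\subset\{0,1\}^n$ such that
\begin{equation}
\label{eq:irregular}
P_m(\mathcal V^c)\le C\bigl(n^{p/2-1}t^{p+1}d^{-p}\bigr)^\alpha,
\end{equation}
and, for every $v\in\mathcal V$ and every $h$ with $\|h\|_\infty\le2b$ and
$|y\cdot h|\ge d$,
\begin{equation}
\label{eq:gain}
P_{m+h}(v)\ge P_m(v)\quad\Longrightarrow\quad
P_m(v)\le2e^{-c_1t}P_{m+\lambda h}(v).
\end{equation}
\end{lemma}

\begin{proof}
The range of $\alpha$ is nonempty because $p-1>s$. Put $q=p/(p-1)$ and define
\[
\Xi(g)=\sum_i|y_i|^q\,\omega(X_i)^{-1/(p-1)},\qquad
\mathcal E=\{g:\Xi(g)^{p-1}\le d^p/t^{p+1}\}.
\]
Let $\mathcal V=\{v:\Pr(V=v,\ g\in\mathcal E)\ge P_m(v)/2\}$. Summing over
$v\notin\mathcal V$ gives $P_m(\mathcal V^c)\le2\Pr(g\notin\mathcal E)$.

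Since $X_i\sim\cN(m_i,s)$ and $\alpha s<1$, we have
$\E\,\omega(X_i)^{-\alpha}\le C$. Since $K\succeq I$, we have $|y|\le1$ and
$\sum_i|y_i|^q\le n^{1-q/2}$. Minkowski's inequality with exponent
$\alpha(p-1)\ge1$ gives $\E\,\Xi^{\alpha(p-1)}\le Cn^{\alpha(p/2-1)}$.
Markov's inequality now proves \eqref{eq:irregular}.

Set $T=(2+2b+\sqrt s)\,t$ and $\lambda=1/(2T)\le1/4$. Fix $v$ and $h$ as in the
statement. We claim that for all $g\in\mathcal E$ and $z\in\R^n$,
\begin{equation}
\label{eq:Gamma}
\Gamma:=(1-\lambda)F_m(g)+\lambda F_{m+h}(g+z)-F_{m+\lambda h}(g+\lambda z)\ge c_1t .
\end{equation}
Put $u=h+Az$. By \eqref{eq:F}, $\Gamma$ is $\lambda(1-\lambda)|z|^2/2$ plus the
sum over $i$ of the left side of Lemma~\ref{lem:curv} at
$(\sigma_iX_i,\sigma_iu_i)$. Each summand is nonnegative by convexity. If
$|z|>t$, then $\Gamma\ge3t^2/(16T)$.

If $|z|\le t$, then $|u_i|\le2b+\sqrt s\,t\le T$ for every $i$. Also
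$|A^\top y|\le1$, so $|y\cdot u|\ge d-t\ge d/2$. H\"older's inequality gives
\[
(d/2)^p\le\Xi(g)^{p-1}\sum_i\omega(X_i)|u_i|^p
\le\frac{d^p\,T^{p-2}}{t^{p+1}}\sum_i\omega(X_i)u_i^2 .
\]
Lemma~\ref{lem:curv} then yields $\Gamma\ge c_0t^{p+1}/(2T)^p$. As $T/t$ is
constant, both cases give \eqref{eq:Gamma}.

Apply (T1) with $f_0=\mathbf 1_{\mathcal E}e^{-F_m}$, $f_1=e^{-F_{m+h}}$ and
$f=e^{-c_1t-F_{m+\lambda h}}$. This gives
\[
P_{m+\lambda h}(v)\ge e^{c_1t}\Pr(V=v,\ g\in\mathcal E)^{1-\lambda}P_{m+h}(v)^\lambda .
\]
If $v\in\mathcal V$ and $P_{m+h}(v)\ge P_m(v)$, the right side is at least
$e^{c_1t}P_m(v)/2$.
\end{proof}

\begin{theorem}[Loss bound for an arbitrary spectrum]
\label{thm:finite}
Let $\Sigma_G=\Sigma_B\succeq\delta I$, $|c_{\theta,i}|\le b$ and $D\ge d\ge2$.
For every $p\ge2$ with $p>1/\delta$ and every $0<\alpha<\delta/(1-\delta)$,
\[
R_n^*\le C\bigl(n^{p/2-1}(\log d)^{p+1}d^{-p}\bigr)^\alpha,
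\]
where $C$ depends only on $\delta,b,p,\alpha,\kappa$.
\end{theorem}

\begin{proof}
Since $R_n^*\le1$, we may assume that $\alpha\ge1/(p-1)$ and that $d$ is large.
Use Lemma~\ref{lem:key} with bound $b/\sqrt\delta$ and with
\[
m=c_G/\sqrt\delta,\quad h=(c_B-c_G)/\sqrt\delta,\quad y=K^{-1}h/D,\quad
t=(p\alpha/c_1)\log d .
\]
Summing \eqref{eq:gain} over $v$ gives
$P_G\{v:P_B(v)\ge P_G(v)\}\le P_m(\mathcal V^c)+2d^{-p\alpha}$. The same
argument applies with the states exchanged. By \eqref{eq:irregular}, the rule
that accepts when $P_G(v)>P_B(v)$ satisfies the stated bound.
\end{proof}

State-dependent factors require a bound that holds for a continuum of
competing profiles at once.

\begin{proposition}[Distant profiles have smaller likelihood]
\label{prop:uniform}
Let $\delta>1/2$, $b>0$, $k\ge1$ and $\eta>0$. There is
$d_0=d_0(\delta,b,k,\eta)$ such that, for $\|m\|_\infty\le b$ and every
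subspace $E\subset\R^n$ of dimension at most $k$,
\[
P_m\bigl\{v:\ P_{m+h}(v)\ge P_m(v)\text{ for some }h\in E\text{ with }
\|h\|_\infty\le2b,\ \|h\|_K\ge d_0\bigr\}\le\eta .
\]
\end{proposition}

\begin{proof}
Take $d\ge4$ and $d_0=d\sqrt k$. By log-concavity, shrinking $h$ toward zero
preserves the inequality $P_{m+h}(v)\ge P_m(v)$. We may thus require
$\|h\|_K=d_0$. Let $(e_j)$ be an orthonormal basis of $E$ for $\|\cdot\|_K$ and
put $y_j=K^{-1}e_j$. Then $y_j^\top Ky_j=1$ and $\sum_j(y_j\cdot h)^2=d_0^2$,
so $|y_j\cdot h|\ge d$ for some $j$.

Since $s<1$, Lemma~\ref{lem:key} applies to each $y_j$ with $p=2$, $\alpha=1$
and $t=\sqrt d$. The probability in question is therefore at most
\begin{equation}
\label{eq:union}
Ckd^{-1/2}+2e^{-c_1\sqrt d}\sum_v\ \sup_{h\in E,\ \|h\|_K\le d_0}P_{m+h}(v).
\end{equation}
The density of $\cN(m+\sum_jx_je_j,K)$ with respect to $\cN(m,K)$ is
$\prod_je^{x_j\zeta_j-x_j^2/2}$, where the $\zeta_j=y_j\cdot(Y-m)$ are
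independent standard normals under $\cN(m,K)$. Move the supremum inside the
integral over each orthant and add over orthants. The sum in \eqref{eq:union}
is at most
\[
\Bigl(\int_\R\sup_{|x|\le d_0}\varphi(\zeta-x)\,d\zeta\Bigr)^k
=\bigl(1+2d_0/\sqrt{2\pi}\bigr)^k .
\]
Hence \eqref{eq:union} tends to zero as $d\to\infty$, uniformly in $n,Q,m$ and
$E$.
\end{proof}

\section{Bounded residual dependence}
\label{sm:bounded}

In this section $Q$ is an $n\times n$ correlation matrix with
$\delta I\preceq Q\preceq MI$. The mean of $V\sim P_{m,Q}$ is
$\pi(m)=(\Phi(m_i))_{i\le n}$, which does not depend on $Q$. The moment bounds
in the next lemma are known \cite{barber,zou,cheng}. We include a short proof
based on the noise splitting of Barber and Kolar \cite{barber}.

\begin{lemma}[Fluctuations of the votes]
\label{lem:moments}
Let $V\sim P_{m,Q}$ and $\bar V=V-\pi(m)$. There is $C=C(\delta,M)$ such that,
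for all $x\in\R^n$ and all symmetric $\Delta$ with zero diagonal,
\[
\E e^{x\cdot\bar V}\le e^{C|x|^2},\qquad
\E|\Delta\bar V|^2+\Var(\bar V^\top\Delta\bar V)\le C\|\Delta\|_F^2 .
\]
\end{lemma}

\begin{proof}
With $A$ and $g$ as in \S\ref{sm:concave}, write $\bar V=f(g)+\xi$, where
$f_i(g)=\Phi(m_i/\sqrt\delta+(Ag)_i)-\Phi(m_i)$. The map $f$ is centered,
bounded and $\sqrt{M/\delta}$-Lipschitz. Given $g$, the $\xi_i$ are
independent, centered and bounded by one. Hoeffding's lemma and (T2) give the
first bound.

By (T2), $\operatorname{Cov}f\preceq(M/\delta)I$. Also
$\operatorname{Cov}\xi\preceq I$. So $\E|\Delta f|^2$ and $\E|\Delta\bar V|^2$
are at most $C\|\Delta\|_F^2$. Expand $\bar V^\top\Delta\bar V$ into three
terms. Conditional independence and the zero diagonal give
$\E(\xi^\top\Delta\xi)^2\le2\|\Delta\|_F^2$ and
$\E(\xi^\top\Delta f)^2\le\E|\Delta f|^2$. Finally, (T2) gives
$\Var(f^\top\Delta f)\le4(M/\delta)\E|\Delta f|^2$.
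\end{proof}

\begin{lemma}[One estimator for both states]
\label{lem:net}
Let $b>0$ and let $E\subset\R^n$ be a subspace of dimension at most $k$. There
is a function $\hat\pi$ of the votes, depending only on $E$ and $b$, such that
\[
P_{m,Q}\{|\hat\pi-\pi(m)|>t\}\le\eta(t)
\qquad\text{for all }m\in E\text{ with }\|m\|_\infty\le b .
\]
The function $\eta$ depends only on $\delta,M,b,k$ and tends to zero as
$t\to\infty$.
\end{lemma}

\begin{proof}
On $E_b=\{m\in E:\|m\|_\infty\le b\}$ we have
\begin{equation}
\label{eq:bilip}
\varphi(b)|m-m'|\le|\pi(m)-\pi(m')|\le|m-m'| .
\end{equation}
Take a maximal $1$-separated subset of $\pi(E_b)$, and let $\hat\pi$ be a point
of this finite net nearest to $V$. Choose a net point $x_0$ with
$|x_0-\pi(m)|\le1$. By \eqref{eq:bilip} and a volume comparison in $E$, at most
$(1+2u/\varphi(b))^k$ net points lie within distance $u$ of $x_0$.

Let $x$ be a net point with $|x-x_0|=u\ge4$. If $\hat\pi=x$, then
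$|V-x|\le|V-x_0|$, and so $\bar V\cdot(x-x_0)\ge u^2/2-u\ge u^2/4$. By
Lemma~\ref{lem:moments}, this has probability at most $e^{-u^2/(64C)}$. For
$t\ge5$, a union bound over shells allows
\[
\eta(t)=\sum_{j\ge\lfloor t-1\rfloor}
\bigl(1+2(j+1)/\varphi(b)\bigr)^ke^{-j^2/(64C)} .\qedhere
\]
\end{proof}

\section{Large heterogeneous organizations: the floor criterion}
\label{sm:floor}

When $\cA_G+H=\cA_B+H$, the two profile sets have the same image $\cA$ modulo
$H$. This image is a finite-dimensional affine space. The class of
$a_\theta+L_\theta W$ has a Gaussian law $\nu_\theta$ with full support on
$\cA$, so $\nu_G$ and $\nu_B$ are equivalent.

\begin{theorem}[Criterion for a Bayes floor]
\label{thm:main}
Consider model \eqref{eq:model} in class (I) or class (II), with
$0<\kappa<\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] $R_\infty^*>0$.
\item[(b)] $\cA_G+H=\cA_B+H$ and $\|Q_G-Q_B\|_F<\infty$.
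\item[(c)] $P_G$ and $P_B$ are mutually absolutely continuous.
\end{enumerate}
When these hold, $R_\infty^*\le(\nu_G\wedge\kappa\nu_B)(\cA)$. Equality holds
if $Q_G=Q_B$, $\cA_G=\cA_B$, and distinct points of $\cA_G$ are distinct modulo
$H$.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). Assume (a). Define a measure $\mu$ on triples
$(v,w,w')$ as follows. The vote sequence $v$ has measure
$P_G\wedge\kappa P_B$. Given $v$, draw $w$ and $w'$ independently from the
conditional laws of $W$ given $V=v$ in states $G$ and $B$. Then $\mu$ has mass
$R_\infty^*$. Its $(v,w)$-marginal is at most the law of $(V,W)$ in state $G$.
Its $(v,w')$-marginal is at most $\kappa$ times that law in state $B$. Put
\[
m=a_G+L_Gw,\qquad m'=a_B+L_Bw',\qquad
\Omega_b=\{\|m\|_\infty\le b,\ \|m'\|_\infty\le b\}.
\]
The sets $\Omega_b$ increase to the whole space. Given $W$, the votes have law
$P_{m,Q_G}$ in state $G$ and $P_{m',Q_B}$ in state $B$.

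\emph{Step 1: $m-m'\in H$ almost everywhere.} Fix $b$ and truncate all objects
to the first $n$ agents. Let $E$ be the span of $a_G$, $a_B$ and the columns of
$L_G$ and $L_B$. Its dimension is at most $2r+2$.

In class (I), suppose $|m-m'|>2t/\varphi(b)$ at a point of $\Omega_b$. By
\eqref{eq:bilip}, $\hat\pi(v)$ is farther than $t$ from $\pi(m)$ or from
$\pi(m')$. Lemma~\ref{lem:net} and the two marginal bounds give
\[
\mu\bigl(\Omega_b\cap\{|m-m'|>2t/\varphi(b)\}\bigr)\le(1+\kappa)\eta(t).
\]
In class (II), write $Q=Q_G=Q_B$. At every point, either
$P_{m',Q}(v)\ge P_{m,Q}(v)$ or the reverse inequality holds. After rescaling by
$\sqrt\delta$, apply Proposition~\ref{prop:uniform} at $m$ in state $G$ for the
first case, and at $m'$ in state $B$ for the second. For every $\eta>0$ it
supplies a $d_0$ with
\[
\mu\bigl(\Omega_b\cap\{\|m-m'\|_Q>d_0\}\bigr)\le(1+\kappa)\eta .
\]
Both bounds are uniform in $n$, and both norms are nondecreasing in $n$. Let
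$n\to\infty$, then $t\to\infty$ or $\eta\to0$, and finally $b\to\infty$.

\emph{Step 2: the profile sets agree modulo $H$.} The set
$\{w:a_G+L_Gw\in\cA_B+H\}$ is an affine subspace of $\R^r$. By Step~1, its
standard Gaussian measure is at least $R_\infty^*>0$. It is therefore all of
$\R^r$, and $\cA_G\subset\cA_B+H$. The same argument with $w'$ gives
$\cA_B\subset\cA_G+H$. This proves (b) in class (II).

\emph{Step 3: the residual matrices in class (I).} Fix $b$ with
$\mu(\Omega_b)>0$ and truncate again to $n$ agents. All constants below are
independent of $n$. Let $\Delta=Q_G-Q_B$, which has zero diagonal. Let
$\Lambda(m,Q)$ be the covariance matrix of $P_{m,Q}$, and put
\[
S=(v-\pi(m))^\top\Delta(v-\pi(m)),\qquad
S'=(v-\pi(m'))^\top\Delta(v-\pi(m')).
\]
Consider the four inequalities
\begin{align*}
|m-m'|&\le C_1,&
|S-\langle\Delta,\Lambda(m,Q_G)\rangle|&\le C_1\|\Delta\|_F,\\
|\Delta(v-\pi(m))|&\le C_1\|\Delta\|_F,&
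|S'-\langle\Delta,\Lambda(m',Q_B)\rangle|&\le C_1\|\Delta\|_F .
\end{align*}
By Step~1, Lemma~\ref{lem:moments} and Chebyshev's inequality, the
$\mu$-measure of the set where any of them fails tends to zero as
$C_1\to\infty$, uniformly in $n$. Fix $C_1$ so that this measure is less than
$\mu(\Omega_b)$. For each $n$, choose a point of $\Omega_b$ where all four
hold. With $x=\pi(m)-\pi(m')$ we have $|x|\le C_1$, and
\[
|S'-S|=|2x^\top\Delta(v-\pi(m))+x^\top\Delta x|\le3C_1^2\|\Delta\|_F .
\]
Consequently
\begin{equation}
\label{eq:upper}
\langle\Delta,\Lambda(m,Q_G)-\Lambda(m',Q_B)\rangle\le(2C_1+3C_1^2)\|\Delta\|_F .
\end{equation}

The off-diagonal entries of $Q_G$ and $Q_B$ have absolute value at most
$1-\delta$. On $[-b,b]^2\times[-1+\delta,1-\delta]$, the function $\varphi_2$
has a positive minimum $c_2$ and bounded derivatives. By (T3),
\begin{equation}
\label{eq:lower}
\langle\Delta,\Lambda(m,Q_G)-\Lambda(m,Q_B)\rangle\ge c_2\|\Delta\|_F^2,
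\end{equation}
and for $i\ne j$,
\[
|\Lambda_{ij}(m,Q_B)-\Lambda_{ij}(m',Q_B)|
\le C|Q_{B,ij}|\bigl(|m_i-m_i'|+|m_j-m_j'|\bigr).
\]
Since $\sum_jQ_{B,ij}^2=(Q_B^2)_{ii}\le M$, the Cauchy--Schwarz inequality
gives
\[
|\langle\Delta,\Lambda(m,Q_B)-\Lambda(m',Q_B)\rangle|\le2C\sqrt M\,C_1\|\Delta\|_F .
\]
Together with \eqref{eq:upper} and \eqref{eq:lower}, this bounds
$\|\Delta\|_F$ uniformly in $n$. Thus (a) implies (b) in both classes.

\emph{Step 4: (b) implies (c).} Choose an affine map $\bar m:\cA\to\cA_G$ that
selects a representative of each class. By (T4), the law
$P_{a_\theta+L_\theta w,Q_\theta}$ is equivalent to $P_{\bar m(x),Q_G}$, where
$x$ is the class of $a_\theta+L_\theta w$. Hence $P_\theta$ has the same null
sets as
\begin{equation}
\label{eq:mixture}
\int_{\cA}P_{\bar m(x),Q_G}\,\nu_\theta(dx).
\end{equation}
These null sets do not depend on $\theta$, because $\nu_G$ and $\nu_B$ are
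equivalent.

\emph{Step 5: the value.} By Step~1, $m$ and $m'$ have the same class almost
everywhere. The image of $\mu$ under this common class is at most $\nu_G$ and
at most $\kappa\nu_B$. This proves the upper bound. Under the additional
hypotheses, $P_\theta$ equals \eqref{eq:mixture}. Then $P_G$ and $\kappa P_B$
both dominate $\int P_{\bar m(x),Q_G}\,(\nu_G\wedge\kappa\nu_B)(dx)$, which
proves equality.
\end{proof}

\begin{corollary}[Equicorrelated rosters]
\label{cor:one}
Suppose all pairs have correlation $\rho_\theta\in(0,1)$ in state $\theta$ and
the cutoffs are bounded.
\begin{enumerate}
\item[(a)] The floor is positive if and only if \eqref{eq:onefactor} holds for
some $\beta$.
\item[(b)] If $c_{\theta,i}=c_\theta$ for all $i$, the floor is the mass of
$\nu_G\wedge\kappa\nu_B$, where
$\nu_\theta=\cN\bigl(c_\theta/\sqrt{1-\rho_\theta},\ \rho_\theta/(1-\rho_\theta)\bigr)$.
\item[(c)] If $\rho_G=\rho_B=\rho$ and $c_{G,i}-c_{B,i}$ alternates between two
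different values, then $R_n^*=n^{-(1-\rho)/\rho+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The roster is in class (I), with $Q_\theta=I$,
$a_{\theta,i}=c_{\theta,i}/\sqrt{1-\rho_\theta}$, and one factor of constant
loading $\sqrt{\rho_\theta/(1-\rho_\theta)}$. Theorem~\ref{thm:main} gives (a)
and (b).

For (c), take $\delta=1-\rho$. By monotonicity of $R_n^*$ we may take $n$ even.
The vector $y=(1,-1,1,\dots,-1)$ has $y^\top\Sigma y=\delta n$, and
$|y\cdot(c_G-c_B)|$ is a positive multiple of $n$. So $D$ is at least a
constant times $\sqrt n$, and Theorem~\ref{thm:finite} gives
$R_n^*\le n^{-\alpha+o(1)}$ for every $\alpha<1/s$. Conversely, in either state
the factor raises all conditional score means above $\sqrt{2\log n}$ with
probability $n^{-1/s+o(1)}$. All members then approve with probability at least
$1/2$. The unanimous vote vector alone therefore contributes at least
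$n^{-1/s+o(1)}$ to $R_n^*$.
\end{proof}

After the change of variable $x\mapsto\Phi(x)$, part (b) is Proposition~S10 of
\cite{lihai}.

\section{Worst-case committees}
\label{sm:sharp}

Fix $\delta\in(0,1)$ and $b>0$. Call a committee \emph{admissible} if
$\Sigma_G=\Sigma_B\succeq\delta I$ and $|c_{\theta,i}|\le b$. The construction
below encodes the state in a contrast among several family factors. A unanimous
family reveals little about the exact value of its factor, and one such family
is enough to hide the contrast.

\begin{lemma}[A committee with a hidden contrast]
\label{lem:example}
Put $x_N=\sqrt{2\log N}$. There are $c_3,C>0$, depending only on $\delta$ and
$b$, such that for all large $N$ and all $J\ge1$ some admissible committee of
size $n=2JN$ satisfies
\[
D^2\ge\frac{N}{2Jx_N^4},\qquad
1-\operatorname{TV}(P_G,P_B)\ge\Bigl(1-\frac C{x_N}\Bigr)\bigl(1-e^{-Ju_N}\bigr),
\]
where $u_N\ge c_3N^{-1/s}e^{bx_N/(2s)}$ and $\operatorname{TV}$ is total
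variation distance.
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_J$ be independent $\cN(b,s)$ variables. Put $\tau=x_N^{-2}$
and
\[
X_0=J^{-1/2}\Bigl(\sum_{j=1}^J(X_j-b)+\tau\,\mathbf 1\{\theta=G\}\Bigr).
\]
Families $1,\dots,J$ have $N$ members each, and family $0$ has $JN$ members. A
member of family $j$ approves when $X_j+\varepsilon\ge0$, with private standard
normal noise $\varepsilon$. Every score has variance $1+s=1/\delta$, and the
covariance matrix is at least $I$ and is the same in both states. Multiplying
the scores by $\sqrt\delta$ shows that the committee is admissible for large
$N$.

Take the average score of family $0$ and subtract $J^{-1/2}$ times the sum of
the other family averages. The factors cancel. The result has variance
$1/(JN)+1/N\le2/N$, and its mean changes by $\tau/\sqrt J$ between states. This
proves the bound on $D^2$.

Let $u_N=\E\,\Phi(X_1)^N$ be the probability that family $1$ approves
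unanimously. For $x\ge x_N$ we have $1-\Phi(x)\le1/(2N)$, so
$\Phi(x)^N\ge1/2$. Integrating over $[x_N,x_N+b/2]$ gives, when $x_N\ge b$,
\[
u_N\ge\frac{b}{4\sqrt{2\pi s}}\,e^{-(x_N-b/2)^2/(2s)}
=c_3N^{-1/s}e^{bx_N/(2s)} .
\]

Now reveal $X_0$ in place of the votes of family $0$. This can only increase
the total variation distance. The votes of families $1,\dots,J$ have the same
law in both states, and given these votes $X_1,\dots,X_J$ remain independent.
With probability at least $1-e^{-Ju_N}$, some family $j\ge1$ approves
unanimously. The conditional density of its factor is
\[
f(x)=u_N^{-1}(2\pi s)^{-1/2}e^{-(x-b)^2/(2s)}\,\Phi(x)^N .
\]
Since $\Phi$ is increasing,
$f(x+\tau)\ge f(x)\exp\{-(\tau|x-b|+\tau^2/2)/s\}$. Hence
\[
\int\bigl(f(x)-f(x+\tau)\bigr)_+dx\le\bigl(\tau\,\E_f|X_j-b|+\tau^2/2\bigr)/s .
\]
Also $\E_fe^{(X_j-b)^2/(4s)}\le\sqrt2/u_N$, so Jensen's inequality gives
$\E_f|X_j-b|=O(x_N)$. Thus a shift by $\tau$ changes the conditional law of
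$X_j$ by at most $C/x_N$ in total variation. Adding the other, independent,
factors cannot increase this distance. Whenever some family approves
unanimously, the two conditional laws of $X_0$ are therefore within $C/x_N$.
Averaging over the votes completes the proof.
\end{proof}

\begin{theorem}[Sharp threshold and exponents]
\label{thm:sharp}
With suprema over admissible committees, Eqs.~\eqref{eq:transition} and
\eqref{eq:exponent} hold. Moreover, for $\delta\le1/2$ and every $\eta>0$,
there is an infinite admissible roster with $\|c_G-c_B\|_\Sigma=\infty$ and
$R_\infty^*\ge(1-\eta)\min(1,\kappa)$.
\end{theorem}

\begin{proof}
We use the inequalities
$\min(1,\kappa)(1-\operatorname{TV})\le R_n^*\le\min(1,\kappa)$. In particular,
the committee of Lemma~\ref{lem:example} has loss at least a constant times
$\min\{1,JN^{-1/s}\}$.

\emph{Equation \eqref{eq:transition} for $\delta>1/2$.} For the upper bound,
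take $p=2$ and $\alpha\uparrow1/s$ in Theorem~\ref{thm:finite}. For the lower
bound, take $J=1$ and $N=\lceil d^{2+\eta}\rceil$. Then $D\ge d$ for large $d$,
and the loss is at least a constant times $d^{-(2+\eta)/s}$. Let
$\eta\downarrow0$.

\emph{Equation \eqref{eq:transition} for $\delta\le1/2$.} Here $s\ge1$. Take
$J=\lceil Ne^{-bx_N/(4s)}\rceil$. For large $N$,
\[
Ju_N\ge c_3e^{bx_N/(4s)}\to\infty,\qquad
D^2\ge\frac{e^{bx_N/(4s)}}{4x_N^4}\to\infty .
\]
So the separation diverges while the total variation distance tends to zero.
This proves the claim. To obtain the infinite roster, concatenate independent
committees from this sequence whose total variation distances sum to at most
$\eta$. The two infinite vote laws are then within $\eta$, and the separation
is infinite.

\emph{Equation \eqref{eq:exponent}, upper bound.} Use
Theorem~\ref{thm:finite} with $d=n^{\gamma/2}$ and $\alpha\uparrow1/s$. For
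$\delta>1/2$, the choice $p=2$ gives the exponent $\gamma\delta/(1-\delta)$.
For $\delta\le1/2$, letting $p\downarrow1/\delta$ and using $R_n^*\le1$ gives
$(\gamma+2\delta-1)_+/(2(1-\delta))$. In each case this equals
$e(\delta,\gamma)$, because
$2\delta\gamma-(\gamma+2\delta-1)=(1-\gamma)(1-2\delta)$.

\emph{Equation \eqref{eq:exponent}, lower bound.} Fix $\gamma<\gamma'<1$ and
consider the two choices
\[
(J,N)=\bigl(1,\lfloor n^{\gamma'}\rfloor\bigr),\qquad
(J,N)=\bigl(\lfloor n^{(1-\gamma')/2}/2\rfloor,\ \lfloor n^{(1+\gamma')/2}\rfloor\bigr).
\]
For large $n$, both have $2JN\le n$ and $D^2\ge n^\gamma$. Fill the remaining
seats with independent members whose cutoff is zero in both states. This
changes neither $D$ nor the Bayes loss. Up to constants, the two losses are at
least
\[
n^{-\gamma'\delta/(1-\delta)}\qquad\text{and}\qquad
n^{-(\gamma'+2\delta-1)_+/(2(1-\delta))}.
\]
Take the larger and let $\gamma'\downarrow\gamma$.
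\end{proof}

The infinite roster has the form \eqref{eq:model} with $r=0$ and $Q_G=Q_B$. For
$\eta<1$ it satisfies (a) of Theorem~\ref{thm:main} and violates (b). Thus
class (II) cannot be extended to any $\delta\le1/2$.

\section{Extended related work}
\label{sm:related}

\paragraph{Error floors for model committees.}
The closest results are the exchangeable Bayes floors of Li and Hai
\cite{lihai} and Turkmen et al.\ \cite{turkmen}. Aksu gives the majority floor
for voters who are conditionally independent and identically distributed
\cite{aksu}. Balasubramanian, Podkopaev and Kasiviswanathan show that rules
built on independence can remain suboptimal in large panels \cite{bala}. In
their Curie--Weiss examples, state-dependent interactions drive the Bayes risk
to zero. That dependence can be exploited is therefore known.
Theorem~\ref{thm:main} adds a necessary and sufficient condition for
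heterogeneous Gaussian-copula committees.

\paragraph{Equivalence and singularity.}
Kakutani's theorem decides the corresponding question for independent voters
\cite{kakutani}. The Feldman--H\'ajek theorem decides it for observed Gaussian
scores \cite{bogachev}, and Delaigle and Hall describe the related phenomenon
of perfect classification for functional data \cite{delaigle}. The sufficiency
of condition (b) in Theorem~\ref{thm:main} follows from the Gaussian theory.
Necessity does not, because thresholding can destroy singularity
(Theorem~\ref{thm:sharp}).

\paragraph{One-bit Gaussian observations.}
Detection from quantized correlated Gaussian data has been studied in signal
processing \cite{willett,stein}. The concentration bounds of Barber and Kolar
\cite{barber} and Zou and Vershynin \cite{zou}, and the variance bound of Cheng
and Chen \cite{cheng}, depend on the largest eigenvalue of the covariance
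matrix. A common factor makes that eigenvalue proportional to $n$.
Lemma~\ref{lem:key} depends on the matrix only through $\delta$.

\paragraph{Mathematical tools.}
The use of a convexity gain inside the Pr\'ekopa--Leindler inequality follows
Maurey \cite{maurey} and Bobkov and Ledoux \cite{bobkov}. The sum of maximized
likelihoods in \eqref{eq:union} is Shtarkov's \cite{shtarkov}. The net
estimator in Lemma~\ref{lem:net} uses Le Cam's local entropy method
\cite{lecam}.

\end{document}
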